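# The Two-Criterial Dynamic Lot Size Problem with Bounded Lots and Convex Costs

Claude

*Autonomous unpublished manuscript*

Richter proved that in the uncapacitated lot size model with time-constant costs every efficient pair of total cost and total stock is obtained by minimizing a weighted sum. This theorem is extended to models with bounded lots and nonlinear costs. The second criterion is the variable cost, and the first is a positive multiple of it plus a constant charge per set-up. The efficient solutions are shown to be exactly the minimizers of positively weighted sums in three cases:

- the production cost is convex and time-constant, and the costs of stock and backlog are convex;
- production costs are convex, they and their marginal costs do not increase with time, and stock costs are convex and nondecreasing;
- production has no variable cost, capacities are positive and nondecreasing apart from the last period, there is no backlog, and stock costs are nondecreasing but need not be convex.

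In the third case the condition on the capacities is also necessary if the statement is to hold for all demands and costs. In this case all efficient points for $T$ periods are found in $O(T^2\log T)$ operations.

## 1. The problem

Richter [12] added the total stock as a second criterion to the dynamic lot size model. His main result (Theorems 7–9 there) says that the parametric one-criterial model misses no efficient pair of values.

The property behind this result is that the least holding cost is a convex function of the number of set-ups. For uncapacitated models it was studied by Chand and Sethi [4] and, with backlogging, by Chand and Vörös [5]; see [2] for a polyhedral treatment. Van Hoesel and Wagelmans [10] treated time-dependent costs without speculative motives and applied their results to the determination of all efficient solutions. The convexity is an instance of a theorem on paths with a prescribed number of edges in Monge graphs, which is proved by exchanging the tails of two paths [1], [6]. For a constant capacity and linear holding costs it can also be deduced from the formulations in [8], [11], and no novelty is claimed for that case. The complexity of other two-criterial lot size models is analysed in [13].

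The path argument requires the cost of a lot to be determined by the demand which it covers. If lots are bounded or have convex costs, they compete for production periods, and a lot may have to be made long before any of it is needed. The present paper extends Richter's theorem to such models. The idea of exchanging tails is retained. What has to be added is a rule for locating the cut and a way of repairing the stock levels afterwards.

Let demands $d_1,\dots,d_T\ge 0$ be given. A *plan* $P=(S,x,y)$ consists of a set $S\subseteq\{1,\dots,T\}$ of set-up periods, lots $x_t$ and stocks $y_t$ such that

$$y_t=y_{t-1}+x_t-d_t,\qquad y_0=y_T=0, \tag{1}$$

$$x_t\ge 0,\qquad x_t=0\ \text{ for } t\notin S. \tag{2}$$

A negative stock is a backlog. Let $g_t:[0,\infty)\to[0,\infty]$ and $\varphi_t:\mathbb R\to[0,\infty]$ be lower semicontinuous, and let $c,h>0$. The criteria are

$$F_1=c\,|S|+hF_2\to\min, \tag{3}$$

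$$F_2=\sum_{t\in S}g_t(x_t)+\sum_{t=1}^{T-1}\varphi_t(y_t)\to\min. \tag{4}$$

Restrictions are expressed by infinite values, and a plan is *feasible* if $F_2<\infty$. A feasible plan is *efficient* if no plan is at least as good in both criteria and better in one. The set of efficient plans is denoted by $EFF$, and their pairs $(F_1,F_2)$ are the *efficient points*. Set-ups with empty lots are permitted, but they never occur in efficient plans.

Richter's model is the case $g_t=0$, with $\varphi_t(y)=y$ for $y\ge0$ and $\varphi_t(y)=\infty$ for $y<0$. A *capacity model* is defined by capacities $C_t\in(0,\infty]$ as follows: $g_t(x)=0$ for $x\le C_t$ and $g_t(x)=\infty$ otherwise, while $\varphi_t$ is infinite for $y<0$ and nondecreasing for $y\geq0$. Three conditions will be considered.

**(A)** All $g_t$ and $\varphi_t$ are convex, and $g_1=\dots=g_T$.

**(B)** All $g_t$ and $\varphi_t$ are convex, and each $\varphi_t$ is nondecreasing where it is finite. Further, $g_t=g_{t+1}+r_t$ for $t<T$, with nondecreasing functions $r_t:[0,\infty)\to[0,\infty]$.

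**(C)** The model is a capacity model with $C_1\le\dots\le C_{T-1}$.

Condition (A) admits constant minimum and maximum lot sizes, overtime costs, backlogging, safety stocks and storage limits, all at the same time. Condition (B) admits growing capacities together with a constant minimum lot size. Condition (C) admits concave stock costs and fixed charges for storage. Each condition contains Richter's model. If the $g_t$ express only bounds on the lots, $F_2$ can still be taken to be the total stock.

The main result, Theorem 2, states that under each of (A), (B), (C) the set $EFF$ consists exactly of the feasible solutions of

$$\alpha F_1+(1-\alpha)F_2\to\min,\qquad 0<\alpha<1. \tag{5}$$

Theorem 3 shows that the inequalities in (C) cannot be weakened, and Theorem 4 gives the algorithm for (C).

**Example:** Let $d=(1,1,1,1,5)$, $C=(3,3,4,4,4)$, $c=5$, $h=2$, and let $F_2$ be the total stock, without backlog. The efficient points are $(23,4)$, $(24,2)$ and $(27,1)$. They are attained by $x=(3,0,0,2,4)$, $(2,0,1,2,4)$ and $(1,1,1,2,4)$. Each of these plans produces in period 5 although stock is still on hand. Thus the zero-inventory property, on which [12] relies, is lost.

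## 2. Convexity of the one-criterial problem

Let $G(k)$ be the least value of $F_2$ over the plans with exactly $k$ set-ups, with $G(k)=\infty$ if there is no such feasible plan. Finite values are attained, since $x$ ranges over a compact set.

Consider two feasible plans $P=(S,x,y)$ and $P'=(S',x',y')$ with $|S|=k<l=|S'|$. Put

$$z_t=y'_t-y_t,\qquad \delta_t=|S'\cap[1,t]|-|S\cap[1,t]|,\qquad \omega_t=\delta_t-\tfrac12\operatorname{sign}z_t .$$

Then $z_t-z_{t-1}=x'_t-x_t$, $z_0=z_T=0$, $\omega_0=0$ and $\omega_T=l-k\ge1$.

The pair is said to be *exchangeable at $m$* if there are plans $U$ and $V$ with the respective set-up sets

$$(S\cap[1,m])\cup(S'\cap[m+1,T]),\qquad (S'\cap[1,m])\cup(S\cap[m+1,T])$$

such that

$$F_2(U)+F_2(V)\le F_2(P)+F_2(P'). \tag{6}$$

These plans have $l-\delta_m$ and $k+\delta_m$ set-ups. Their stocks will be denoted by $u_t$ and $v_t$. An exchange with $\delta_m=1$ is wanted, and the sequence $\omega_t$ serves to find it.

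**Lemma 1:** *Let $a$ be the first period with $\omega_a\ge1$. Then one of the following cases occurs.*

(I) $a\in S\cap S'$, $\ \delta_a=1$, $\ z_{a-1}>0\ge z_a$.

(II) $a\in S'\setminus S$, $\ \delta_{a-1}=1$, $\ z_{a-1}>0$.

(III) $a\in S'\setminus S$, $\ \delta_a=1$, $\ z_a\le0$.

**Proof:** In a period outside $S\cup S'$ the value of $\omega$ does not change. In a period of $S\setminus S'$ it cannot rise, because $\delta$ falls by one. Hence $a\in S'$.

From $\omega_{a-1}\le\frac12$ we get $\delta_{a-1}\le1$, and equality forces $z_{a-1}>0$. From $\omega_a\ge1$ we get $\delta_a\ge1$, and equality forces $z_a\le0$. If $a\in S$, then $\delta_a=\delta_{a-1}$ and both equalities hold. Otherwise $\delta_a=\delta_{a-1}+1$ and one of them holds. ∎

The following property of a convex function $f$ will be used repeatedly:

$$f(p+\eta)+f(q-\eta)\le f(p)+f(q)\qquad\text{for }0\le\eta\le q-p. \tag{7}$$

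**Lemma 2:** *In case* (I), *if $g_a$ is convex, the pair is exchangeable at $a$, with $v_t=y_t$ for all $t\ge a$.*

**Proof:** Put $(u_t,v_t)=(y_t,y'_t)$ for $t<a$ and $(u_t,v_t)=(y'_t,y_t)$ for $t\ge a$. The only new lots occur in period $a$. They are $x'_a+z_{a-1}$ and $x_a-z_{a-1}$. Since $z_a\le0$, we have $0<z_{a-1}\le x_a-x'_a$. Thus (7) for $g_a$ gives (6). ∎

In the other two cases only one plan has a set-up in period $a$. The difference of the stocks must then be removed with the help of other periods.

**Lemma 3:** *Let* (A) *or* (B) *hold. Among the pairs with $F_2(P)=G(k)$ and $F_2(P')=G(l)$ choose one for which $|S\cap S'|$ is largest. Let $a\in S'\setminus S$.*

(i) *If $z_{a-1}\ge0$, the pair is exchangeable at $a-1$.*

(ii) *If $z_a\le0$, the pair is exchangeable at $a$.*

**Proof:** Reverse time by putting

$$\tilde d_t=d_{T+1-t},\quad \tilde x_t=x_{T+1-t},\quad \tilde y_t=-y_{T-t},\quad \tilde g_t=g_{T+1-t},\quad \tilde\varphi_t(y)=\varphi_{T-t}(-y),$$

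and by reflecting the set-up sets. This preserves (1), (2), the value of $F_2$ and the choice of the pair, and it turns (ii) into (i). Condition (A) is preserved. Condition (B) becomes

**(B′)** All functions $g_t,\varphi_t$ are convex, each $\varphi_t$ is nonincreasing where finite, and $g_{t+1}=g_t+r_t$ with $r_t\ge0$ nondecreasing.

It therefore suffices to prove (i) under each of (A), (B), (B′).

*Construction.* Let $b$ be the first period of $S\setminus S'$ after $a$, or $b=T+1$ if there is none. With $p^+=\max(p,0)$ define

$$e_{a-1}=z_{a-1},\qquad e_t=\bigl(e_{t-1}-(x_t-x'_t)^+\bigr)^+\quad(a\le t<b),\qquad \varepsilon=e_{b-1}.$$

The sequence $e_t$ is nonincreasing, and $e_a=e_{a-1}$. Moreover,

$$e_t>0\quad\text{implies}\quad z_t\ge e_t+x'_a\qquad(a\le t<b). \tag{8}$$

Indeed, $z_a=e_a+x'_a$. As long as $e_t$ remains positive, it falls by exactly $(x_t-x'_t)^+$, whereas $z_t$ falls by at most this amount. If $b=T+1$, then (8) and $z_T=0$ give $\varepsilon=0$.

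Define the stocks of $U$ and $V$ by

$$(u_t,v_t)=\begin{cases}(y_t,\ y'_t),& t<a,\\ (y'_t-e_t+\varepsilon,\ \ y_t+e_t),& a\le t<b,\\ (y'_t,\ y_t),& t\ge b.\end{cases}$$

By (1), the lots of $U$ and $V$ are

- $x'_a+\varepsilon$ and $0$ in period $a$;
- $x'_t+\eta_t$ and $x_t-\eta_t$ for $a<t<b$, where $\eta_t=e_{t-1}-e_t$;
- $0$ and $x_b-\varepsilon$ in period $b$, if $b\le T$.

All other lots are taken over from $P$ and $P'$. If $\eta_t>0$, then $\eta_t\le x_t-x'_t$, and $t\in S\cap S'$ by the choice of $b$. Hence in the periods $a<t<b$ the new lots satisfy (2), and by (7) their total production cost does not increase.

*The case $\varepsilon=0$.* By (8), for $a\le t<b$ either $e_t=0$ or $0<e_t\le z_t$. So (7) for $\varphi_t$ shows that the total stock cost does not increase either. This proves (6).

*The case $\varepsilon>0$.* Now $b\le T$, and (8) gives

$$z_t\ge e_t+x'_a\ge\varepsilon+x'_a\qquad(a\le t<b). \tag{9}$$

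Let $Q'$ arise from $P'$ by moving the set-up and the lot of period $a$ to period $b$. Let $Q$ arise from $P$ by moving the set-up and the lot of period $b$ to period $a$. Each of the pairs $(P,Q')$ and $(Q,P')$ has more common set-ups than $(P,P')$. Therefore

$$F_2(Q')>F_2(P'),\qquad F_2(Q)>F_2(P). \tag{10}$$

For $a\le t<b$ the stock of $Q'$ is $y'_t-x'_a$. It lies in the interval $[y_t,y'_t]$, on which $\varphi_t$ is finite. Under (B) we have $g_b\le g_a$, and $\varphi_t$ is nondecreasing on this interval. This contradicts (10), so only (A) and (B′) remain.

Under both conditions $g_b=g_a+r$ with a nondecreasing $r\ge0$. We claim that under both conditions

$$\sum_{t=a}^{b-1}\varphi_t(p_t+\eta)\le\sum_{t=a}^{b-1}\varphi_t(p_t) \tag{11}$$

whenever $\eta\ge0$, $\ y_t\le p_t\le y'_t-x'_a$ and $p_t+\eta\le y'_t$ for $a\le t<b$.

Under (B′) this holds term by term. Under (A) the first inequality of (10) reads

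$$\sum_{t=a}^{b-1}\bigl(\varphi_t(y'_t)-\varphi_t(y'_t-x'_a)\bigr)<0 .$$

Thus $x'_a>0$, and the slopes of the chords of the $\varphi_t$ over $[y'_t-x'_a,\,y'_t]$ have a negative sum. For $\eta>0$, neither endpoint of $[p_t,p_t+\eta]$ lies to the right of the corresponding endpoint of that interval. By convexity the chord over $[p_t,p_t+\eta]$ has no greater slope. Summation proves (11).

Suppose that $x_b\le\varepsilon+x'_a$. By (9), inequality (11) applies with $p_t=y_t$ and $\eta=x_b$. Together with $g_a\le g_b$ it gives $F_2(Q)\le F_2(P)$, contrary to (10). Hence $x_b>\varepsilon+x'_a$. In particular the lot $x_b-\varepsilon$ is positive. From (7) for $g_a$ and the monotonicity of $r$ we obtain

$$g_a(x'_a+\varepsilon)+g_b(x_b-\varepsilon)\le g_a(x'_a)+g_b(x_b).$$

So the total production cost does not increase.

Finally, apply (11) with $p_t=y_t+e_t-\varepsilon$ and $\eta=\varepsilon$, and then apply (7). Both steps are permitted by (9). They give

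$$\sum_{t=a}^{b-1}\bigl(\varphi_t(u_t)+\varphi_t(v_t)\bigr)\le\sum_{t=a}^{b-1}\bigl(\varphi_t(y'_t-(e_t-\varepsilon))+\varphi_t(y_t+(e_t-\varepsilon))\bigr)\le\sum_{t=a}^{b-1}\bigl(\varphi_t(y'_t)+\varphi_t(y_t)\bigr).$$

This proves (6). ∎

Under (C) the stock costs need not be convex, and a different argument is required. First the last capacity is eliminated. For $T\ge2$ put $\xi=(d_T-C_T)^+$. The conditions $x_T\le C_T$ and $y_{T-1}\ge0$ together say that $y_{T-1}\ge\xi$. Move $\xi$ units of demand from period $T$ to period $T-1$, replace $\varphi_{T-1}(y)$ by $\varphi_{T-1}(y+\xi)$ for $y\ge0$, and put $C_T=\infty$. The feasible pairs $(S,x)$ and their values are unchanged. Under (C) we may therefore assume from now on that $C_1\le\dots\le C_T$.

A feasible plan will be called *tight* if no feasible plan with the same number of set-ups has a stock vector $\bar y\le y$ with $\bar y\ne y$. Any feasible plan can be made tight without raising any stock. To see this, minimize $\sum\bar y_t$ over the compact set of feasible plans with the same number of set-ups and $\bar y\le y$. This operation does not raise $F_2$.

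Parts (i) and (ii) of the next lemma are postponement arguments of the kind used in [3], [7], [9].

**Lemma 4:** *Let* (C) *hold and let $(S,x,y)$ be tight.*

(i) *If $b\in S$ and $y_{b-1}>0$, then $x_b=C_b$.*

(ii) *If $a<b$, $x_a>0$ and $y_t\ge x_a$ for $a\le t<b$, then $x_b=C_b$.*

(iii) *If $x_a>0$, then every feasible plan $(\bar S,\bar x,\bar y)$ satisfies $y_a-\bar y_a<x_a$.*

**Proof:** (i) The stock is positive from the last positive lot before $b$ up to period $b-1$. If $x_b<C_b$, a small part of that lot can be postponed to $b$, which contradicts tightness.

(ii) If $b\notin S$, the set-up and the lot of period $a$ can be moved to $b$, since $x_a\le C_a\le C_b$. This contradicts tightness. Hence $b\in S$, and (i) applies.

(iii) Suppose that $y_t-\bar y_t\ge x_a$ for $a\le t<b$, where $a<b\le T$. Then $y_t\ge x_a$ for these $t$, and (ii) gives $x_b=C_b\ge\bar x_b$. So the inequality also holds for $t=b$. If it held for $t=a$, it would therefore hold for $t=T$, where both stocks vanish. This is impossible. ∎

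**Lemma 5:** *Let* (C) *hold, let $P$ and $P'$ be tight, and let $a$ be the period of Lemma 1. Then $\delta_a=1$, and the pair is exchangeable at $a$, with $v_t=y_t$ for all $t\ge a$.*

**Proof:** Case (I) is covered by Lemma 2.

In case (II) we have $y'_{a-1}>0$, so $x'_a=C_a>0$ by Lemma 4(i). Then $z_a=z_{a-1}+x'_a>x'_a$, contrary to Lemma 4(iii) for $P'$. This case does not occur.

In case (III) put $e=-z_a\ge0$. If $e=0$, simply exchange the parts of the plans after period $a$. Otherwise $y_a>0$, and there is a last period $b<a$ with $x_b>0$. Lemma 4(iii) for $P$ gives

$$x_b>-z_b=e+\sum_{t=b+1}^{a}x'_t\ge e+x'_a .$$

Let $U$ follow $P$ through period $a$, with the lot of period $b$ reduced by $e$, and let it follow $P'$ afterwards. For $b\le t\le a$ its stock is $y_t-e\ge y_a-e=y'_a\ge0$.

Let $V$ follow $P'$ through period $a$, with the lot of period $a$ raised by $e$, and let it follow $P$ afterwards. The raised lot is smaller than $x_b\le C_b\le C_a$.

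For $t<a$ we have $u_t\le y_t$ and $v_t=y'_t$. For $t\ge a$ we have $(u_t,v_t)=(y'_t,y_t)$. This proves (6). ∎

**Theorem 1:** *Under each of the conditions* (A), (B), (C),

$$G(k+1)+G(l-1)\le G(k)+G(l)\qquad(0\le k<l\le T). \tag{12}$$

*Consequently the integers $k$ with $G(k)<\infty$ form an interval, and $G$ is convex on it.*

**Proof:** We may assume that the right side is finite. Under (A) or (B) choose the pair as in Lemma 3. In each case of Lemma 1, Lemma 2 or Lemma 3 gives an exchange at some $m$ with $\delta_m=1$. Under (C) choose tight plans attaining $G(k)$ and $G(l)$, and use Lemma 5.

The resulting plans have $l-1$ and $k+1$ set-ups, so (6) implies (12). In particular, if $G(k)$ and $G(l)$ are finite, then so is $G(k+1)$. Taking $l=k+2$ gives convexity. ∎

**Remark:** Condition (B) allows additional set-up charges in $F_2$ if they do not increase with time. The uncapacitated result of [10] allows arbitrary time-dependent charges, and in this respect it is not contained in Theorem 1. With growing capacities such charges cannot be allowed. Take $C=(1,1,1,3)$ and $d=(0,0,0,3)$, and let $F_2$ be the total stock plus 10 for a set-up in period 4. Then $G(1)=G(2)=10$ and $G(3)=3$.

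## 3. Complete characterization of $EFF$

The objective of (5) is a positive multiple of

$$\lambda|S|+F_2,\qquad \lambda=\lambda(\alpha)=\frac{\alpha c}{\alpha h+1-\alpha}.$$

As $\alpha$ runs through $(0,1)$, the number $\lambda$ runs through $(0,c/h)$. Note that $G(-1)=G(T+1)=\infty$.

**Theorem 2:** *Let* (A), (B) *or* (C) *hold. For a feasible plan $P$ with $k$ set-ups the following statements are equivalent.*

(i) *$P$ is efficient.*

(ii) *$F_2(P)=G(k)$, $\ G(k-1)>G(k)$ and $G(k)-G(k+1)<c/h$.*

(iii) *$P$ solves* (5) *for some $\alpha\in(0,1)$.*

*If they hold, $P$ solves* (5) *exactly for those $\alpha\in(0,1)$ which satisfy*

$$G(k)-G(k+1)\le\lambda(\alpha)\le G(k-1)-G(k). \tag{13}$$

**Proof:** Assume (i). If $F_2(P)>G(k)$, then $P$ is dominated by a plan attaining $G(k)$. If $G(k-1)\le G(k)$, it is dominated by a plan attaining $G(k-1)$. If $G(k)-G(k+1)\ge c/h$, then a plan attaining $G(k+1)$ has a smaller $F_2$ and no greater $F_1$. Hence (ii) holds.

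The plan $P$ solves (5) if and only if $F_2(P)=G(k)$ and $k$ minimizes $\lambda j+G(j)$ over all $j$. By Theorem 1 it suffices to compare $k$ with its two neighbours, and this comparison is (13).

Now assume (ii). By Theorem 1 the left bound in (13) does not exceed the right bound. The left bound is less than $c/h$, and the right bound is positive. So some $\lambda\in(0,c/h)$ satisfies (13), and (iii) follows.

Finally, (iii) implies (i) because both weights are positive. ∎

**Example:** In the example of Section 1 we have $G(2)=\infty$, $G(3)=4$, $G(4)=2$, $G(5)=1$ and $\lambda=5\alpha/(1+\alpha)$. The points $(27,1)$, $(24,2)$ and $(23,4)$ belong to the weights in $(0,\frac14]$, $[\frac14,\frac23]$ and $[\frac23,1)$ respectively.

For capacity models the range of validity of Richter's theorem can now be stated exactly.

**Theorem 3:** *Let $C_1,\dots,C_T\in(0,\infty]$ be given. The following statements are equivalent.*

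(i) $C_1\le\dots\le C_{T-1}$.

(ii) *In every capacity model with these capacities, whatever the demands and costs, every efficient plan solves* (5) *for some $\alpha$.*

**Proof:** By Theorem 2, (i) implies (ii). Suppose that $C_a>C_{a+1}$ for some $a\le T-2$. Write $K=C_{a+1}$, and choose $\varepsilon>0$ with $K+2\varepsilon\le C_a$ and $\varepsilon\le C_{a+2}$. Let the demands of the periods $a,a+1,a+2$ be $\varepsilon,K,\varepsilon$, and let all other demands vanish.

Put $\varphi_t(0)=0$ for all $t$. Positive stock is forbidden for $t<a$ and free for $t>a$. Put $\varphi_a(y)=2$ for $0<y\le K$ and $\varphi_a(y)=3$ for $y>K$.

Every feasible plan has a set-up in period $a$. If this is the only one, then $y_a=K+\varepsilon$, so $G(1)=3$. The value $y_a=0$ requires set-ups in both following periods, and it is attainable with them. Set-ups in $a$ and $a+2$ allow $y_a=K$. Hence $G(2)=2$ and $G(3)=0$.

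For $c=3$ and $h=1$ the efficient points are $(6,3)$, $(8,2)$ and $(9,0)$. The mean of the first and the last is smaller than $(8,2)$ in both coordinates. So $(8,2)$ is not obtained for any $\alpha$. ∎

**Example:** Falling capacities also destroy the theorem for Richter's own criteria. Let $C=(3,3,1,1,1)$, $d=(0,0,0,0,6)$, $c=6$, $h=1$, and let $F_2$ be the total stock. The best plans with two, three and four set-ups are

$$(3,3,0,0,0),\qquad(2,3,0,0,1),\qquad(0,3,1,1,1).$$

They give the efficient points $(33,21)$, $(35,17)$ and $(36,12)$. The second is dominated by the mean of the other two.

Reversing time gives the same points for $C=(1,1,1,3,3)$, $d=(6,0,0,0,0)$ and $F_2=\sum|y_t|$. Thus the backlogging of (A) cannot in general be combined with the growing capacities of (B).

## 4. Determination of the efficient points

In this section (C) is assumed; no bound on the running time is claimed under (A) or (B). For linear costs, a single problem (5) can be solved in $O(T^2)$ operations by the method of Chung and Lin [7]. Lemma 5 allows all efficient points to be found with only an additional logarithmic factor, even for nonlinear stock costs. The decomposition at periods with zero stock follows [3], [7], [9].

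If some $\varphi_t(0)$ is infinite, there is no feasible plan. Otherwise we may subtract constants and assume $\varphi_t(0)=0$.

Let $G_j(k)$ be the least value of $F_2$ for the periods $1,\dots,j$, with $y_j=0$ and at most $k$ set-ups. Empty set-ups do not affect $F_2$, so for $0\le k\le j$ one may equally require exactly $k$ set-ups. Put $G_j(k)=\infty$ for $k<0$ and $G_0(k)=0$ for $k\ge0$. For $k>j$ we have $G_j(k)=G_j(j)$.

For fixed $j$ define, backwards from $s_j=0$,

$$R_t=s_t+d_t,\qquad s_{t-1}=\begin{cases}R_t-C_t,&R_t>C_t,\\ R_t,&R_t\le C_t.\end{cases}$$

For $0\le i<j$ with $R_{i+1}\le C_{i+1}$, the *block* $(i,j)$ is the following plan for the periods $i+1,\dots,j$. It produces $R_{i+1}$ in period $i+1$, produces $C_t$ in each later period with $R_t>C_t$, and produces nothing otherwise. It begins and ends without stock. Let $n(i,j)$ be the number of its positive lots, and let $w(i,j)=\sum_{i<t<j}\varphi_t(s_t)$ be its cost.

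**Lemma 6:** *Let a tight plan for the horizon $j$ have $y_t>0$ for $i<t<j$. Then $y_t=s_t$ for $i<t\le j$, and its set-ups in $[i+2,j]$ are exactly the periods with $R_t>C_t$.*

**Proof:** We use descending induction. Let $t\ge i+2$ and $y_t=s_t$.

If $t\in S$, Lemma 4(i) gives $x_t=C_t$. Thus $R_t=C_t+y_{t-1}>C_t$ and $y_{t-1}=s_{t-1}$.

If $t\notin S$, then $y_{t-1}=R_t$. Suppose that $R_t>C_t$, and let $x_a$ be the last positive lot before $t$. All stocks from period $a$ to period $t-1$ then exceed $C_t\ge x_a$. Lemma 4(ii) gives $x_t=C_t>0$, a contradiction. Hence $R_t\le C_t$ and $y_{t-1}=s_{t-1}$. ∎

Every tight plan therefore ends with a block, and

$$G_j(k)=\min_i\bigl\{G_i(k-n(i,j))+w(i,j)\bigr\}, \tag{14}$$

where $i$ ranges over the indices for which the block $(i,j)$ exists.

If $G_j(k)<\infty$, let $i_j(k)$ be the largest $i<j$ such that some plan attaining $G_j(k)$ has $y_i=0$. This is also the largest minimizer in (14). Indeed, every minimizer $i$ yields an optimal plan with $y_i=0$. Conversely, take an optimal plan with zero stock at $i_j(k)$ and make it tight. It remains optimal, and $i_j(k)$ is its last index before $j$ with zero stock. By Lemma 6 it ends with the block $(i_j(k),j)$.

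**Lemma 7:** *If $k<j$ and $G_j(k)<\infty$, then $i_j(k)\le i_j(k+1)$.*

**Proof:** Put $i=i_j(k)$ and suppose that $i_j(k+1)<i$. Choose tight optimal plans $P$ and $P'$ with $k$ and $k+1$ set-ups and with $y_i=0$. Then $y_t>0$ for $i<t<j$, and $y'_t>0$ for $i\le t<j$. By Lemma 6 both plans have the same set-ups in $[i+2,j]$.

The plan $P$ produces $R_{i+1}$ in period $i+1$, so $R_{i+1}\le C_{i+1}$. Lemma 6, applied to $P'$ with $i-1$ in place of $i$, gives $i+1\notin S'$ and $R_{i+1}=y'_i>0$. Hence $i+1\in S\setminus S'$.

Since $\delta_j=1$, it follows that $\delta_i=2$ and $\omega_i>1$. The period $a$ of Lemma 1 thus satisfies $a\le i$. Lemma 5 yields plans $U$ and $V$ with $k$ and $k+1$ set-ups. By (6) both are optimal. But $v_i=y_i=0$, which contradicts $i_j(k+1)<i$. ∎

**Theorem 4:** *Under* (C), *all efficient points, and one efficient plan for each of them, can be determined with $O(T^2\log T)$ arithmetic operations and comparisons and $O(T^2)$ evaluations of the functions $\varphi_t$.*

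**Proof:** One backward pass for each $j$ gives all $n(i,j)$ and $w(i,j)$ with $O(T^2)$ operations and evaluations.

For $j=1,\dots,T$ compute $G_j(0),\dots,G_j(j)$ by the usual bisection for monotone minimizers. A call receives an interval of values $k$ and an interval of indices $i$. The latter contains $i_j(k)$ for every $k$ in the former with $G_j(k)<\infty$. Evaluate (14) for the middle value of $k$ over the given indices.

- If the minimum is finite, its largest minimizer is $i_j(k)$. By Lemma 7 the smaller values of $k$ need only the indices up to $i_j(k)$. The larger values need only the indices from $i_j(k)$ on.
- If the minimum is infinite, $G_j$ is infinite for this and all smaller values of $k$. Only the larger values are pursued, with the same indices.

The recursion has depth $O(\log T)$. At each depth there are $O(T)$ calls, and their index intervals overlap only in endpoints. Each horizon $j$ therefore takes $O(T\log T)$ operations.

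Finally, Theorem 2(ii) selects the efficient numbers of set-ups from the values $G(k)=G_T(k)$. For each of them a plan is recovered from the stored minimizers in $O(T)$ operations. ∎

## References

[1] Aggarwal, A.; Schieber, B.; Tokuyama, T.: Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. Discrete Comput. Geom. **12** (1994), 263–280

[2] Aghezzaf, E. H.; Wolsey, L. A.: Lot-sizing polyhedra with a cardinality constraint. Oper. Res. Letters **11** (1992), 13–18

[3] Bitran, G. R.; Yanasse, H. H.: Computational complexity of the capacitated lot size problem. Man. Science **28** (1982), 1174–1186

[4] Chand, S.; Sethi, S. P.: A dynamic lot sizing model with learning in setups. Oper. Research **38** (1990), 644–655

[5] Chand, S.; Vörös, J.: Setup cost stability region for the dynamic lot sizing problem with backlogging. European J. Oper. Res. **58** (1992), 68–77

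[6] Chi, S.; Lian, J.: A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026

[7] Chung, C.-S.; Lin, C.-H. M.: An $O(T^2)$ algorithm for the NI/G/NI/ND capacitated lot size problem. Man. Science **34** (1988), 420–426

[8] Conforti, M.; Di Summa, M.; Eisenbrand, F.; Wolsey, L. A.: Network formulations of mixed-integer programs. Math. Oper. Res. **34** (2009), 194–209

[9] Florian, M.; Klein, M.: Deterministic production planning with concave costs and capacity constraints. Man. Science **18** (1971), 12–20

[10] van Hoesel, C. P. M.; Wagelmans, A. P. M.: Parametric analysis of setup cost in the economic lot-sizing model without speculative motives. Int. J. Production Economics **66** (2000), 13–22

[11] Pochet, Y.; Wolsey, L. A.: Polyhedra for lot-sizing with Wagner–Whitin costs. Math. Programming **67** (1994), 297–323

[12] Richter, K.: The two-criterial dynamic lot size problem. Syst. Anal. Model. Simul. **3** (1986) 1, 99–105

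[13] Romeijn, H. E.; Romero Morales, D.; van den Heuvel, W.: Computational complexity of finding Pareto efficient outcomes for biobjective lot-sizing models. Naval Res. Logistics **61** (2014), 386–402
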